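# The Price of Trusting Every Label

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active learner is *trusting* if it discards a hypothesis as soon as one label contradicts it. We ask how much adversarial noise such a learner can survive when learning homogeneous linear separators under the uniform distribution on the unit sphere in $\mathbb R^d$. We give a trusting learner that finds an $\epsilon$-optimal hypothesis with $O(d\ln\frac d\epsilon)$ labels at noise rates up to $\epsilon/(\ln d)^{2+o(1)}$. Earlier arguments for trusting learners need noise of order $\epsilon/d$, and the original analysis of the agnostic algorithm $A^2$ needs $\epsilon/\sqrt d$. We also prove that, for small $\epsilon$, noise $\epsilon/(\ln d)^{1-o(1)}$ defeats every trusting learner, however many labels it requests. Since unrestricted learners tolerate noise $\Omega(\epsilon)$, the price of trust is polylogarithmic in the dimension.

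*Key words:* Active Learning, Agnostic Setting, Version Space, Linear Separators.

## 1 Introduction

The classical active learning algorithms maintain a *version space*, the set of hypotheses that agree with all labels received so far. Selective sampling [6], Query by Committee [8], and the noise-free margin-based learner [3] choose their queries differently, but each returns a member of this set. One wrong label removes the best hypothesis permanently.

Balcan, Beygelzimer and Langford [2] identified this as the main obstacle to agnostic active learning. Their algorithm $A^2$ removes a hypothesis only when confidence bounds show it to be suboptimal. Their principal example is the class of linear separators under the uniform distribution on the sphere, where $A^2$ saves exponentially many labels if the noise rate $\eta$ is below $\epsilon/(16\sqrt d)$.

Losing the best hypothesis need not be fatal, however, because a nearby one may survive. A learner could try to place its queries so that the wrong answers it receives can all be accommodated. Was it necessary to abandon the version space? How much noise tolerance does a learner give up by keeping it?

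**Previous Work on Trusting Learners** A noise-free algorithm that examines $n$ examples is unlikely to meet any noise when $\eta\ll1/n$, an observation used by Kearns and Li [11]. For our problem $n=O(d/\epsilon)$ suffices [15], so selective sampling tolerates noise of order $\epsilon/d$. Tao [17] showed that random querying with immediate elimination has expected error at most $2\eta$ for monotone classifiers on a finite pool, a setting that includes thresholds. The Random Thresholds process of Gupta, Pittu, Svensson and Yuan [9] can be read as selective sampling on a finite class $H$, and their theorem bounds its expected error by $(2+\ln|H|)\eta$. For an $\epsilon$-cover of the sphere this factor has order $d\ln\frac1\epsilon$.

Learners that may contradict their labels do much better. Awasthi, Balcan and Long [1] tolerate $\eta=\Omega(\epsilon)$ in polynomial time, and Hanneke [10] obtains the optimal leading term of the agnostic label complexity for every VC class.

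**Our Contributions** We present a trusting learner, SLACK, that uses $O(d\ln\frac d\epsilon)$ labels and tolerates arbitrary noise of rate $\epsilon/(\ln d)^{2+o(1)}$ (Theorem 3.1). It may receive $d^{1-o(1)}$ wrong labels. Nevertheless, with probability $9/10$ its final version space is nonempty and contains only $\epsilon$-optimal hypotheses.

The result has two limitations.

1. As in [2], unlabeled data is free. SLACK uses exponentially many unlabeled examples.
2. The guarantee has constant confidence and is asymptotic in $d$. We have not optimized the powers of $\ln\ln d$.

**Lower Bounds** For $\epsilon\le d^{-1/5}$, no trusting learner tolerates noise $\epsilon/(\ln d)^{1-o(1)}$ (Theorem 4.1). This holds even with membership queries and no limit on their number. To our knowledge it is the first separation between trusting and unrestricted learners for this problem. Our bounds leave open the exponent of $\ln d$, which lies between 1 and 2.

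**Structure of This Paper** Section 2 fixes the model. Section 3 describes and analyzes SLACK, and Section 4 proves the lower bound. Section 5 lists open questions. Appendix A states the standard results we use.

## 2 Preliminaries

Let $X$ be the unit sphere in $\mathbb R^d$ and $D$ the uniform distribution on $X$. A nonzero vector $w$ represents the hypothesis $x\mapsto\operatorname{sign}(w\cdot x)$. Two hypotheses at angle $\varphi$ disagree with probability $\varphi/\pi$.

The learner sees an unlimited i.i.d. stream from $D$ and may ask an oracle $O$ to label any of its points. The oracle answers with an independent coin whose bias is an arbitrary measurable function of the point. Write $\operatorname{err}(w)$ for the error rate under $(D,O)$. The *noise rate* is $\eta=\min_w\operatorname{err}(w)$, and $w$ is *$\epsilon$-optimal* if $\operatorname{err}(w)\le\eta+\epsilon$.

**Definition 1** *A run of an active learner is a* trusting success *if it halts with an $\epsilon$-optimal hypothesis that agrees with every label requested during the run.*

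Throughout,
$$L=\ln d,\qquad \lambda=\ln\ln d.$$
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in $\epsilon$, the oracle and the learner.

## 3 The SLACK Learner

We begin with an informal description. A wrong label at distance $m$ from the optimal hyperplane pushes the version space at least $m$ away from the optimum. The oracle can corrupt a fraction of about $\eta/(m\sqrt d)$ of the points at that distance. A learner that approaches the boundary gradually makes about $d$ queries at each scale, so it should expect a wrong label at distance $\eta\sqrt d$.

SLACK skips these scales. It learns the coordinates in blocks of doubling size. A query about a new block consists of a small component in that block and a large random component in the previous block, which is already known. Such a query lies close to the boundary while still revealing coarse information about the new block. If its label is wrong, a small displacement in the previous block accommodates it, and the random components keep these displacements from disturbing the other labels.

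For now we allow a query at any nonzero $x$, meaning the point $x/\|x\|$. Section 3.2 removes this assumption.

Fix a unit target vector $w^*$. Given an orthonormal basis $e_0,\dots,e_{d-1}$ with $w_0=w^*\cdot e_0>0$, put $\theta_i=(w^*\cdot e_i)/w_0$ for $i\ge1$. For $z$ in the span of $e_1,\dots,e_{d-1}$,
$$w^*\cdot(z-te_0)=w_0(\theta\cdot z-t).$$
Thus the query $z-te_0$ compares $\theta\cdot z$ with $t$. The algorithm maintains an estimate $\hat\theta$ of $\theta$.

For $0\le k\le K$ let $d_k=\lfloor(d-1)2^{k-K}\rfloor$, where $K$ is the largest integer for which $d_0\ge L$. The blocks are $B_0=\{1,\dots,d_0\}$ and $B_k=\{d_{k-1}+1,\dots,d_k\}$. Set
$$\beta=\frac{\epsilon L}{\lambda^2},\qquad b_k=\beta\,(K-k+1)^2\sqrt{d_k}.$$
We have $d_0=O(L)$, $K+1\le2L$, and $d_k/2\le|B_k|\le d_k$. For $\epsilon\le L^{-3}$ and large $d$,
$$\epsilon\le b_k\le\sqrt{d_k},\qquad \frac12\le\frac{b_{k-1}}{b_k}\le3,\qquad \sum_kb_k^2\le C\beta^2d.\tag{1}$$

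A *probe* at level $k$ with scale $\zeta$ draws independent standard Gaussians $g\in\mathbb R^{B_{k-1}}$, $g'\in\mathbb R^{B_k}$ and $\xi\in\mathbb R$. It requests the label $y$ of $z-te_0$, where
$$z=g+\zeta g',\qquad t=\hat\theta\cdot z+b_k\xi .$$

---

**Algorithm 1** SLACK (accuracy $\epsilon$, labeling oracle $O$)

1. Draw a uniformly random orthonormal basis. Query $e_0$, and replace it by $-e_0$ if the label is negative. Set $\hat\theta\leftarrow0$.
2. *Coarse search.* If $\epsilon<d^{-4}$, set each $\hat\theta_i$ by binary search over the multiples $t$ of $d^4\epsilon$ in $[-d,d]$, using the queries $e_i-te_0$.
3. *Fine search.* For $i\in B_0$, reset $\hat\theta_i$ by binary search over the multiples of $\beta/30$ in $[-L,L]$.
4. **For** $k=1,\dots,K$:
   - **For** $\zeta=2^{-\lceil6\log_2d\rceil},\dots,\frac14,\frac12,1$, run a *stage*: make $n=C_1d_k$ probes at level $k$ with scale $\zeta$, and then set
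   $$\hat\theta_{B_k}\leftarrow\hat\theta_{B_k}+\sqrt{\frac\pi2}\cdot\frac{b_k}{\zeta}\cdot\frac1n\sum y\,g'.$$
   - Make a *closing batch* of $\lceil Ld_k\rceil$ probes at level $k$ with scale $1$.
5. **Return** any hypothesis that agrees with all labels received, if there is one.

---

Here $C_1$ is a sufficiently large absolute integer. The update is the averaging estimator of Servedio [16], used with adaptive random thresholds as in Baraniuk et al. [4].

### 3.1 Correctness

**Theorem 3.1** *Let $d$ be sufficiently large, $0<\epsilon\le(\ln d)^{-3}$, and*
$$\eta\le\eta_0:=\frac{\epsilon}{(\ln d)^2(\ln\ln d)^{10}}.$$
*SLACK can be implemented on the stream using $O(d\ln\frac d\epsilon)$ labels. With probability at least $9/10$, its final version space is nonempty and every hypothesis in it is $\epsilon$-optimal.*

**Note 1** For larger $\epsilon$, run the algorithm with accuracy $(\ln d)^{-3}$. The algorithm may also skip any query whose label is implied by earlier ones, since this changes nothing when all the labels are consistent. It then queries only inside the region of uncertainty.

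The label count is immediate: the searches use $O(d\ln\frac d\epsilon)$ labels and level $k$ uses $\Theta(Ld_k)$. In the four lemmas below, queries are unrestricted and we assume only that $\operatorname{err}(w^*)\le2\eta_0$. A query is *flipped* if its label disagrees with $w^*$.

**Lemma 3.2** *With probability at least $0.98-o(1)$, the following hold.*

*(a) $\frac1{100\sqrt d}\le w_0\le\frac{10}{\sqrt d}$, and $\|(\theta_1,\dots,\theta_{d_k})\|\le150\sqrt{d_k}$ for every $k$.*

*(b) No query in steps 1–3 is flipped.*

*(c) Every query $x$ in step 2 has $|w^*\cdot x|\ge2\epsilon\|x\|$.*

*Proof:* The two bounds on $|w_0|$ each fail with probability at most $0.01$, by Lemma A.1 and Markov's inequality. The sum $\sum_{i=1}^{d_k}(w^*\cdot e_i)^2$ has mean $d_k/d$ and variance at most $2d_k/d^2$. It therefore exceeds $2d_k/d$ for some $k$ with probability at most $\sum_k2/d_k=o(1)$. This gives (a), provided the first query is not flipped.

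Each potential query in steps 1–3 has a uniformly random direction. The grids are symmetric, so changing the sign of $e_0$ does not change the set of potential queries. Step 2 has at most $3/(d^2\epsilon)$ of them. Each is flipped with probability at most $2\eta_0$ and violates (c) with probability at most $2\epsilon\sqrt d$. Steps 1 and 3 have $O(L^2/\beta)$ potential queries, and $\eta_0L^2/\beta=o(1)$. A union bound finishes the proof. ∎

Write $\Delta_k$ for the current value of $(\theta-\hat\theta)_{B_k}$. Call a probe at level $k$ with scale $\zeta$ *regular* if the event of Lemma 3.2 holds and
$$\|\Delta_{k-1}\|\le b_k/10,\qquad \zeta\|\Delta_k\|\le b_k/15.\tag{2}$$
Regularity is determined before the probe is drawn. The *gap* of the probe is
$$a=\theta\cdot z-t=\Delta_{k-1}\cdot g+\zeta\Delta_k\cdot g'-b_k\xi .$$
Given the past, the gap of a regular probe is a centered Gaussian with standard deviation $\sigma\in[b_k,1.01b_k]$. Call the probe *tight* if $|a|<b_k/(L\lambda^2)$. Let $\Phi_k$ be the sum of $1+a^2/b_k^2$ over the regular flipped probes of level $k$.

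**Lemma 3.3** *With probability $1-o(1)$, every level $k$ satisfies $\Phi_k\le d_k/(L^2\lambda^6)$ and has at most $Cd_k/\lambda^2$ regular tight probes.*

*Proof:* For a regular probe, the threshold $t=\theta\cdot z-a$ is conditionally a centered Gaussian with standard deviation $O(\sqrt{d_k})$. Put $M=C\sqrt{\lambda d_k}$. If $C$ is large enough, the outcomes with $|t|>M$ or $a^2>C\lambda b_k^2$ contribute at most $L^{-6}$ to the expectation of $1+a^2/b_k^2$.

Given the past and $z$, the density of $t$ is at most $1/b_k$. Hence the conditional probability of a flip with $|t|\le M$ is at most $2M/b_k$ times the flip probability of $z-t'e_0$, where $t'$ is independent and uniform on $[-M,M]$. This last probability depends only on the basis, $k$ and $\zeta$, and is unchanged by reversing $e_0$. Its average over the random basis is $\operatorname{err}(w^*)$. Summing over the probes of the level,
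$$\mathbf E\,\Phi_k\le CLd_k\left(\frac{\lambda^{3/2}\eta_0}{\beta(K-k+1)^2}+L^{-6}\right)
=\frac{Cd_k}{L^2\lambda^6}\left(\frac{\lambda^{-1/2}}{(K-k+1)^2}+\frac{\lambda^6}{L^3}\right).$$
The last bracket sums over $k$ to $o(1)$, so Markov's inequality gives the first claim.

A regular probe is tight with conditional probability at most $1/(L\lambda^2)$. The number of such probes at level $k$ is thus dominated by a binomial variable with mean $\Theta(d_k/\lambda^2)$. Since $d_k\ge L$, the Chernoff bound and a union bound over the levels give the second claim. ∎

**Lemma 3.4** *Except with probability $o(1)$, the event of Lemma 3.2 implies that every probe is regular.*

*Proof:* After step 3 we have $\|\Delta_0\|\le b_0/30$. We also have $\|\Delta_k\|\le d^5\epsilon$ for $k\ge1$, whether or not step 2 was executed. By (1), the second condition in (2) therefore holds at the first stage of every level.

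Consider a stage whose probes are regular. Gaussian regression of $g'$ on $a$ gives
$$\mathbf E[\operatorname{sign}(a)\,g']=\sqrt{2/\pi}\;\zeta\Delta_k/\sigma .$$
By Lemma A.2, except with probability $2e^{-d_k}$, the empirical mean of $\operatorname{sign}(a)g'$ is within $1/200$ of this vector, and the matrix with rows $g'$ has norm at most $3\sqrt n$. There are at most $\Phi_k$ flips in the stage. On the event of Lemma 3.3 they change the empirical mean by at most $6\sqrt{\Phi_k/n}=o(1)$. After the update,
$$\zeta\|\Delta_k\|\le\Big(1-\frac{b_k}\sigma\Big)\frac{b_k}{15}+\sqrt{\frac\pi2}\,b_k\Big(\frac1{200}+o(1)\Big)\le\frac{b_k}{30}.$$
So (2) continues to hold when $\zeta$ doubles. After the last stage, $\|\Delta_k\|\le b_k/30$. This suffices for the closing batch and, by (1), for the first condition in (2) at level $k+1$. The lemma follows by induction and a union bound over the $O(L^2)$ stages. ∎

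We now construct a hypothesis that fits all the labels, including the flipped ones.

**Lemma 3.5** *Except with probability $o(1)$, the event of Lemma 3.2 implies that there is a vector $\bar w$ with $\|\bar w-w^*\|\le\epsilon$ such that every query $x$ and its label $y$ satisfy*
$$y\,\bar w\cdot x\ge\tfrac12|w^*\cdot x|.\tag{3}$$

*Proof:* Work on the events of Lemmas 3.2–3.4. Since $d_1=O(L)$, we have $\Phi_1<1$, so level 1 has no flips. We choose displacements $v_k\in\mathbb R^{B_k}$, starting with $v_0=0$ and $v_K=0$.

Fix $2\le k\le K$ and let $j=|B_{k-1}|$. Form a matrix $G$ whose rows are the vectors $g$ of level $k$ and the vectors $g'$ of level $k-1$. It has $j$ columns, $\Theta(Lj)$ rows, and independent standard Gaussian entries. Lemma A.4 applies with $S=\lfloor cj/\lambda\rfloor$, simultaneously for all $k$ with probability $1-o(1)$.

Let $T$ consist of the rows that belong to flipped or tight probes of these two levels. Then $|T|\le Cd_k/\lambda^2\le S$. Prescribe the value $-2a$ on each row belonging to a flipped probe of level $k$, and $0$ on the rest of $T$. The prescribed vector has norm at most $2b_k\sqrt{\Phi_k}$. Lemma A.4 holds for all sets and values at once, so their dependence on $G$ is harmless. It gives a vector $v_{k-1}$ for which $Gv_{k-1}$ has the prescribed values on $T$ and
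$$\|v_{k-1}\|\le\frac{Cb_k}{L\lambda^3},\qquad |(Gv_{k-1})_q|\le\frac{Cb_k}{L\lambda^{5/2}}\quad\text{for }q\notin T.\tag{4}$$

Put $v=\sum_kv_k$ and $\bar w=w^*+w_0v$. For a probe $x$ of level $k$,
$$\bar w\cdot x=w_0\,(a+g\cdot v_{k-1}+\zeta g'\cdot v_k).$$
If the probe is flipped, the bracket equals $-a$. If it is tight and not flipped, the bracket equals $a$. Otherwise $|a|\ge b_k/(L\lambda^2)$, and by (1) and (4) the other two terms total at most $|a|/2$ in absolute value. Thus (3) holds for all probes.

By (1), (4) and Lemma 3.2(a), $\|\bar w-w^*\|\le C\beta/L\le\epsilon$. Together with Lemma 3.2(c), this proves (3) for step 2. The queries of steps 1 and 3 are orthogonal to $v$, so they satisfy (3) as well. ∎

**Lemma 3.6** *Except with probability $o(1)$, the event of Lemma 3.2 implies that every $w'$ satisfying $y\,w'\cdot x>0$ for all queries is at angle $o(\epsilon)$ from $w^*$.*

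*Proof:* The first query gives $w'\cdot e_0>0$, so we may define $\theta'$ from $w'$ as we defined $\theta$ from $w^*$. Consider the closing batch of level $k$, whose probes are i.i.d. given the past. On this batch $w'$ and $w^*$ disagree only at flipped probes, of which there are at most $d_k$. The possible disagreement sets form a class of VC dimension at most $d_k$. By Theorem A.3, except with probability $e^{-d_k}$, every such $w'$ disagrees with $w^*$ on a fresh probe with probability at most $C\lambda/L$.

Let $\Delta$ and $\Delta'$ be the restrictions of $\theta-\hat\theta$ and $\theta'-\hat\theta$ to $B_{k-1}\cup B_k$. Since $(g,g',\xi)$ is standard Gaussian, that probability is $1/\pi$ times the angle between $(\Delta,b_k)$ and $(\Delta',b_k)$. Regularity gives $\|\Delta\|\le b_k/5$, so Lemma A.5 yields $\|\Delta-\Delta'\|\le Cb_k\lambda/L$. Summing squares over the levels,
$$w_0\|\theta'-\theta\|\le C\beta\lambda/L=C\epsilon/\lambda .$$
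Finally, $w'$ is a positive multiple of $w^*+w_0(\theta'-\theta)$. ∎

### 3.2 Drawing Queries from the Stream

*Proof of Theorem 3.1:* Let $w^*$ be an optimal unit vector. There is a number $\mu>0$, depending only on $d$ and $\epsilon$, such that with probability at least $0.99$ every query in steps 1–3 and every regular probe satisfies $|w^*\cdot x|\ge\mu\|x\|$. Indeed, steps 1–3 have finitely many potential queries, each with a uniform direction. For a regular probe, $w^*\cdot x=w_0a$, the conditional density of $a$ is at most $1/b_k$, and the conditional mean of $\|x\|^2$ is $O(d)$. None of these bounds depends on the oracle.

Put $\kappa=\min\{\epsilon\mu/8,\ \eta_0/\sqrt d\}$. To make the query $x$, request the label of the next stream point within distance $\kappa$ of $x/\|x\|$. This simulates unrestricted queries to a new oracle $O'$. If $x$ is uniform, so is the substituted point, and $w^*$ classifies the two alike unless $|w^*\cdot x|\le\kappa$. By Lemma A.1, the error of $w^*$ under $O'$ is at most $\eta+\kappa\sqrt d\le2\eta_0$. Hence the margin bound and the conclusions of Lemmas 3.2–3.6 all hold with probability at least $0.97-o(1)$.

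On each substituted point, $\bar w$ has signed margin at least $\mu/2-2\kappa>0$. The version space is therefore nonempty. If $w'$ is any unit vector in it, then $w'+(4\kappa/\mu)\bar w$ satisfies the hypothesis of Lemma 3.6 and is within distance $\epsilon$ of $w'$. So the angle between $w'$ and $w^*$ is at most $\pi\epsilon/2+o(\epsilon)$, and $w'$ is $\epsilon$-optimal. ∎

## 4 Limits of Trusting Learners

This section shows that some power of $\ln d$ must be lost.

**Theorem 4.1** *Let $0<\epsilon\le d^{-1/5}$. For every randomized learner, with membership queries allowed and no bound on their number, there is an oracle with noise rate*
$$\eta\le\frac{10\,\epsilon\,(\ln\ln d)^3}{\ln d}$$
*against which the probability of a trusting success is $o(1)$.*

The oracle will depend on a hidden vector $w$. If the learner finds $\hat w$ close to $w$, its labels must be much more likely under $w$ than under the short vector $w-\hat w$. We show that this cannot happen when $\hat w$ agrees with all of them.

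### 4.1 The Oracle

Set
$$\rho=L/\lambda^2,\qquad s=\rho\sqrt d,\qquad R=d^{1/10}s,\qquad \Gamma=\frac{s}{20\epsilon},\qquad \nu(a)=\tfrac12(1+|a|)^{-1-1/\lambda}.$$
Fix a unit vector $e$. Draw $w$ uniformly from the $(d-1)$-dimensional ball of radius $R$ about $\Gamma e$ in the hyperplane $\Pi=\{v:v\cdot e=\Gamma\}$. Note that $R=o(\Gamma)$. If $|e\cdot x|\le2R/\Gamma$, the oracle flips $\operatorname{sign}(w\cdot x)$ with probability $\nu(w\cdot x)$. Elsewhere it never flips. By Lemma A.1,
$$\eta\le\operatorname{err}(w)\le\frac{\sqrt d}{2\Gamma}\int_{\mathbb R}\nu(a)\,da=\frac{10\epsilon\lambda^3}{L}.$$

An $\epsilon$-optimal hypothesis disagrees with $w$ with probability at most $3\epsilon$. By Lemma A.5, it is represented by some $\hat w\in\Pi$ with $\|\hat w-w\|\le s$. It suffices to bound the probability, averaged over $w$, that the learner outputs such a vector and that it agrees with all labels. Call this event *success*.

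A query with $|e\cdot x|>2R/\Gamma$ has the known label $\operatorname{sign}(e\cdot x)$, so we may assume that none is made. The remaining queries have $|w\cdot x|\le3R$. Fix the learner's randomness, including its unlabeled stream. The learner is then a binary decision tree. Each leaf $\ell$ specifies unit queries $x_q$, labels $y_q$, and an output $\hat w$.

Let $f(a)=1-\nu(a)$ for $a\ge0$ and $f(a)=\nu(a)$ for $a<0$. For any $v\in\mathbb R^d$, define
$$p_v(\ell)=\prod_qf(y_q\,v\cdot x_q).$$
The learner reaches $\ell$ with probability $p_w(\ell)$. Since $f(a)+f(-a)=1$, we have $\sum_\ell p_v(\ell)\le1$ for every $v$. At the leaf reached, put
$$\Lambda=\ln\frac{p_w(\ell)}{p_{w-\hat w}(\ell)}.$$

**Lemma 4.2** *The probability of success with $\Lambda\le dL/20$ is $o(1)$.*

*Proof:* On this event $p_w(\ell)\le e^{dL/20}p_{w-\hat w}(\ell)$. For each leaf, substitute $v=w-\hat w$ in the integral over $w$. If $V_R$ is the volume of the ball from which $w$ is drawn, the probability is at most
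$$\frac{e^{dL/20}}{V_R}\int_{v\perp e,\ \|v\|\le s}\ \sum_\ell p_v(\ell)\,dv\le e^{dL/20}(s/R)^{d-1}=o(1).\qquad∎$$

### 4.2 The Cost of Fitting the Labels

From now on, fix $w$. Define
$$m_q=1+|w\cdot x_q|,\qquad \nu_q=\nu(w\cdot x_q),\qquad h_q=\nu_q+\mathbf 1[\text{query }q\text{ is flipped}].$$
Let
$$V_q=\{v\in\mathbb R^d:\|v-w\|\le s,\ \ y_i\,v\cdot x_i\ge0\text{ for all }i\le q\},\qquad \omega_q=\max_{v\in V_{q-1}}|v\cdot x_q|,$$
with $\omega_q=0$ if $V_{q-1}$ is empty. The numbers $m_q,\nu_q,\omega_q$ are determined before $y_q$ is drawn. On success, $\hat w$ belongs to every $V_q$.

The first estimate does not depend on the number of queries. It uses the volume of a neighborhood of $V_q$, a potential borrowed from Liu, Paes Leme and Schneider [14].

**Lemma 4.3** *For every $r>0$,*
$$\mathbf E\sum_q\nu_q\mathbf 1[\omega_q>r]\le Cd\ln(2+ds/r).$$

*Proof:* Let $r'=r/(6d)$, and let $U_q$ be the closed $r'$-neighborhood of $V_q$. Suppose that $\omega_q>r$. If the slab $\{v:|v\cdot x_q|\le r'\}$ meets $U_{q-1}$, then $U_{q-1}$ has width at least $r$ in direction $x_q$. By Lemma A.6, the slab contains at most a third of its volume. In any case, one of the two sides of the slab contains at least a third.

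Since $U_q\subseteq U_{q-1}\cap\{v:y_q\,v\cdot x_q\ge-r'\}$, one of the two labels removes that side. Each label has probability at least $\nu_q$. The body $U_0$ is a ball of radius $s+r'$, and a nonempty $U_q$ contains a ball of radius $r'$. So there are at most $1+d\ln(1+s/r')/\ln\frac32$ such removals. Taking expectations proves the lemma. ∎

This bound contains a factor $\ln d$, which is too large to contradict Lemma 4.2. We sharpen it by the Gaussian perturbation argument of PAC-Bayes margin bounds [13]. For integers $i\ge0$ with $r_i:=2^i/L^2\le4R$, put
$$Q_i=\{q:\omega_q>r_i,\ m_q\le2^{i+1}\},\qquad \kappa_i=10(i+\lambda).$$
There are $O(L)$ such indices. Write $u_q=y_q\,\hat w\cdot x_q$. On success, $0\le u_q\le\omega_q\le4R$.

**Lemma 4.4** *Except with probability $o(1)$, success implies that for every $i$,*
$$\sum_{q\in Q_i,\ u_q>r_i}h_q\ \le\ 4d\ln\Big(1+\frac{\rho^2\kappa_i}{r_i^2}\Big)+8L+8^{1-i}d.\tag{5}$$

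*Proof:* On $Q_i$ we have $\nu_q\ge4^{-i}/8$, so Lemma 4.3 gives $\mathbf E|Q_i|\le C4^idL$. By Markov's inequality, with probability $1-o(1)$ we have $|Q_i|\le8^idL^2$ for all $i$.

For fixed $v\in\mathbb R^d$, consider
$$Z_i(v)=\exp\sum_{q\in Q_i,\ |v\cdot x_q|>r_i}\Big(\frac{h_q}4-\mathbf 1[y_q\,v\cdot x_q<0]\Big).$$
Each factor in this product has conditional mean at most $1$. If $v$ agrees with the unflipped label, the mean is $e^{\nu_q/4}(1-\nu_q+\nu_qe^{-3/4})\le1$. Otherwise it is $e^{\nu_q/4}(\nu_qe^{1/4}+(1-\nu_q)e^{-1})$, which is below $0.94$ for $\nu_q\le\frac12$. Thus $\mathbf EZ_i(v)\le1$, where nonterminating runs contribute zero.

Put $\sigma_i^2=r_i^2/\kappa_i$ and $P_i=N(w,(\sigma_i^2+\rho^2)I)$. By Markov's inequality, with probability $1-o(1)$ we have $\int Z_i\,dP_i\le d$ for all $i$. On success, let $\hat P_i=N(\hat w,\sigma_i^2I)$. Since $\|\hat w-w\|^2\le d\rho^2$, Lemma A.7 gives
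$$\int\ln Z_i\,d\hat P_i\le\frac d2\ln\Big(1+\frac{\rho^2}{\sigma_i^2}\Big)+L .$$

Under $\hat P_i$, the variable $y_q\,v\cdot x_q$ is Gaussian with mean $u_q\ge0$ and variance $\sigma_i^2$. It falls below $-r_i$ with probability at most $e^{-\kappa_i/2}$. If $u_q>r_i$, it exceeds $r_i$ with probability at least $\frac12$. Consequently
$$\int\ln Z_i\,d\hat P_i\ge\frac18\sum_{q\in Q_i,\ u_q>r_i}h_q-|Q_i|e^{-\kappa_i/2}.$$
Finally, $|Q_i|e^{-\kappa_i/2}\le8^ie^{-5i}dL^{-3}\le8^{-i}d$, which gives (5). ∎

*Proof of Theorem 4.1:* We show that, outside an event of probability $o(1)$, success implies $\Lambda=o(dL)$. Lemma 4.2 then completes the proof.

Write $a_q=y_q\,w\cdot x_q$. Then $\Lambda=\sum_q\Lambda_q$, where $\Lambda_q=\ln f(a_q)-\ln f(a_q-u_q)$. We first bound these terms individually:
$$\Lambda_q\le Ch_q\,\frac{u_q}{m_q}\qquad\text{if }u_q\le m_q/2,\tag{6}$$
$$\Lambda_q\le Ch_q\,\psi(u_q)\qquad\text{in all cases, where }\psi(u)=u(1+u)^{1/\lambda}\ln(2+u).\tag{7}$$

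To prove (6), suppose first that $a_q<0$. Then $h_q\ge1$ and $\Lambda_q\le2\ln(1+u_q/m_q)$. If $a_q\ge0$, every $t\in[a_q-u_q,a_q]$ satisfies $t\ge-\frac12$ and $1+|t|\ge m_q/2$. On this interval $f\ge\frac29$ and $f'\le C\nu_q/m_q$, and integration gives (6).

Inequality (7) follows from (6) when $u_q\le m_q/2$. Otherwise $\Lambda_q\le\ln(2(m_q+u_q)^2)\le C\ln(2+u_q)$, while $h_q\ge\frac12(2u_q)^{-1-1/\lambda}$. This proves (7).

Consider the queries with $u_q\le m_q/L^2$. By (6), their total contribution is at most $C\sum_qh_q\min\{\omega_q,L^{-2}\}$. The conditional mean of $h_q$ is $2\nu_q$, so Lemma 4.3 bounds the expectation of this quantity by
$$Cd\int_0^{L^{-2}}\ln(2+ds/r)\,dr\le Cd/L .$$
With probability $1-o(1)$, these queries contribute at most $d$.

Every other query has $u_q>L^{-2}$, and hence $r_i<u_q\le2r_i$ for some $i$. It belongs to $Q_i$, because $m_q<L^2u_q\le2^{i+1}$. By (5) and (7), these queries contribute at most
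$$C\sum_i\psi(2r_i)\left[d\ln\Big(1+\frac{\rho^2\kappa_i}{r_i^2}\Big)+L+8^{-i}d\right].$$
Since $r_i\le4R\le d^{0.6+o(1)}$, the terms containing $L$ sum to $o(d)$. Since $\psi(2r_i)\le C4^i$, the terms containing $8^{-i}d$ sum to $O(d)$.

It remains to sum the logarithmic terms. For $r_i\le L^2$ we have $\psi(2r_i)\le C\lambda r_i$ and $\kappa_i\le C\lambda$. These indices contribute at most
$$Cd\lambda\sum_ir_i\ln\Big(1+\frac{C\rho^2\lambda}{r_i^2}\Big)\le Cd\rho\lambda^{3/2},$$
because the dyadic sum is dominated by the terms with $r_i$ of order $\rho\sqrt\lambda$. For $r_i>L^2$ we have $\kappa_i\le C\ln r_i$. Using $\ln(1+x)\le x$, these indices contribute at most $Cd\rho^2\sum_{r_i>L^2}r_i^{-3/4}\le Cd\sqrt L$.

Altogether, $\Lambda\le Cd(\rho\lambda^{3/2}+\sqrt L)=O(dL/\sqrt\lambda)=o(dL)$. ∎

## 5 Conclusions, Discussion and Open Questions

For linear separators on the sphere and $\epsilon\le d^{-1/5}$, the largest noise rate that a trusting learner can tolerate lies between $\epsilon/(\ln d)^{2+o(1)}$ and $\epsilon/(\ln d)^{1-o(1)}$. A learner can therefore keep the version space well beyond the noise regime of the original analysis of $A^2$, but it must give it up to reach noise $\Omega(\epsilon)$. In this range of $\epsilon$, the label complexity of SLACK matches the $\Omega(d\ln\frac1\epsilon)$ packing bound that holds without noise [12].

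**Open Questions** The immediate question is the correct exponent of $\ln d$. SLACK pays both for accommodating wrong labels and for protecting correct labels with very small margins. Our lower bound charges only for the first of these, which suggests that the exponent may be 2.

A second question concerns unlabeled data. SLACK needs points that lie almost inside prescribed subspaces. We do not know whether a trusting learner can tolerate noise $\epsilon/\operatorname{polylog}(d)$ with only polynomially many unlabeled examples.

Finally, our bound on the number of flipped labels uses rotational symmetry. It would be interesting to extend it to the log-concave distributions treated in [1].

## References

[1] P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6), 2017.

[2] M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *Journal of Computer and System Sciences*, 75(1), 2009.

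[3] M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.

[4] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Transactions on Information Theory*, 63(6), 2017.

[5] E. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12), 2005.

[6] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2), 1994.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

[9] A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. In *FOCS*, 2023.

[10] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

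[11] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4), 1993.

[12] S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11, 1993.

[13] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[14] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

[15] P. M. Long. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Information Processing Letters*, 87(5), 2003.

[16] R. Servedio. On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In *COLT*, 1999.

[17] Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025. Preliminary versions in *PODS*, 2018 and 2021.

[18] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

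[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Standard Results

**Lemma A.1** *For $d\ge3$, a unit vector $u$, and $x$ uniform on the sphere, the density of $u\cdot x$ is at most $\sqrt d/2$. In particular, $\Pr[|u\cdot x|\le r]\le r\sqrt d$.*

The next lemma follows from sub-Gaussian concentration with a union bound over a net, and from the usual bound on the norm of a Gaussian matrix [19].

**Lemma A.2** *Let $(y_i,g_i)_{i\le n}$ be i.i.d. pairs, where $g_i$ is standard Gaussian in dimension at most $j$ and $y_i\in\{-1,1\}$ may depend on $g_i$. If $n\ge Cj$, then with probability at least $1-2e^{-j}$, the mean $\frac1n\sum_iy_ig_i$ is within $1/200$ of its expectation, and the matrix with rows $g_i$ has operator norm at most $3\sqrt n$.*

**Theorem A.3** (Relative VC bound [18]) *For a class of sets of VC dimension at most $j$ and $n\ge j$ i.i.d. samples from $P$, with probability at least $1-\delta$ every set $A$ in the class satisfies*
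$$P(A)\le2P_n(A)+C\,\frac{j\ln(en/j)+\ln(1/\delta)}n,$$
*where $P_n$ is the empirical distribution.*

The following is a form of the dual reconstruction lemma of Candès and Tao [5]. We include its short derivation from the restricted isometry property.

**Lemma A.4** *Let $G$ be an $N\times j$ matrix of independent standard Gaussians, and let $1\le S\le N/2$ be an integer with $j\ge CS\ln(eN/S)$. With probability at least $1-2e^{-cj}$, the following holds. For every set $T$ of at most $S$ rows and every vector $p$ supported on $T$, there is $v\in\mathbb R^j$ with*
$$(Gv)_T=p_T,\qquad \|v\|\le\frac{2\|p\|}{\sqrt j},\qquad \|(Gv)_{T^c}\|_\infty\le\frac{4\|p\|}{\sqrt S}.$$

*Proof:* With the stated probability, $\frac12\sqrt j\,\|\alpha\|\le\|G^\top\alpha\|\le2\sqrt j\,\|\alpha\|$ for every $\alpha$ with at most $2S$ nonzero entries [7, Chapter 9]. For an arbitrary $\alpha$, divide $T^c$ into consecutive groups $T_1,T_2,\dots$ of size $S$, in decreasing order of $|\alpha_q|$. Then $\sum_{i\ge2}\|\alpha_{T_i}\|\le\|\alpha_{T^c}\|_1/\sqrt S$, and so
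$$\|\alpha_T\|\le\frac2{\sqrt j}\|G^\top\alpha_{T\cup T_1}\|\le\frac2{\sqrt j}\|G^\top\alpha\|+\frac4{\sqrt S}\|\alpha_{T^c}\|_1 .$$
After multiplication by $\|p\|$, the right side is the support function of the compact convex set
$$\{Gv-r:\ \|v\|\le2\|p\|/\sqrt j,\ \ r_T=0,\ \ \|r\|_\infty\le4\|p\|/\sqrt S\}.$$
It dominates $p\cdot\alpha$ for every $\alpha$, so this set contains $p$. ∎

**Lemma A.5** *If $b>0$ and $\|\Delta\|\le b/5$, then a vector at angle $\varphi\le1/10$ from $(\Delta,b)$ is a positive multiple of some $(\Delta',b)$ with $\|\Delta'-\Delta\|\le2b\varphi$.*

This holds because central projection from the unit sphere onto a tangent hyperplane stretches lengths by at most $2$ within angle $\pi/4$ of the point of tangency.

**Lemma A.6** *If a convex body in $\mathbb R^d$ has width $W$ in a unit direction $x$, and $v$ is uniform in the body, then the density of $v\cdot x$ is at most $d/W$.*

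This holds because the body contains the two cones joining any section orthogonal to $x$ to its extreme points in the directions $\pm x$.

**Lemma A.7** *For probability measures $\hat P,P$ and a positive function $Z$ with $\ln Z$ bounded,*
$$\int\ln Z\,d\hat P\le\mathrm{KL}(\hat P\,\|\,P)+\ln\int Z\,dP.$$
*If $\hat P=N(\hat w,\sigma^2I)$ and $P=N(w,(\sigma^2+\rho^2)I)$ in $\mathbb R^d$, with $\|\hat w-w\|^2\le d\rho^2$, then $\mathrm{KL}(\hat P\,\|\,P)\le\frac d2\ln(1+\rho^2/\sigma^2)$.*
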